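# A Short Proof That Probabilistic Dependency Graphs Capture Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson and Halpern showed that when a Bayesian network (BN) is converted to a probabilistic dependency graph (PDG), the BN's distribution is the only minimizer of the PDG's scoring function, for every choice of positive weights. We give a short proof of this theorem. The relative entropy to the BN's distribution is a sum of non-negative terms, and the score is the same sum with positive coefficients. The proof needs only Gibbs' inequality and the fact that the product of a BN's tables sums to one; conditional independence plays no part. It also shows that the score lies between two explicit multiples of the relative entropy.

## 1 Introduction

A PDG (Richardson and Halpern 2021) is a collection of conditional probability distributions (cpds), each held with some confidence. It gives every joint distribution a score, which weighs fit to the cpds against fit to the graph. The central theorem about PDGs says that if the cpds come from a BN, then the best-scoring distribution is the one the BN specifies, however the weights are set. Why should the weights make no difference? A small example shows the reason.

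**Example 1 (two coins).** Take the BN with two independent fair coins, $X_1$ and $X_2$. Its PDG charges a joint distribution $\mu$ for three things: the bias $\log 2-\mathrm H_\mu(X_1)$ of the first coin, the bias $\log 2-\mathrm H_\mu(X_2)$ of the second, and their dependence $\mathrm H_\mu(X_1)+\mathrm H_\mu(X_2)-\mathrm H(\mu)$. The score adds these charges with positive weights $\beta_1$, $\beta_2$, and $\gamma$.

The score need not be convex. If $\beta_1=\beta_2=1$ and $\gamma=3$, the point masses on two heads and on two tails each score $2\log 2$, while their average scores $3\log 2$. Yet it is easy to minimize. The three charges are non-negative, and their *unweighted* sum is $2\log 2-\mathrm H(\mu)$, the relative entropy to the uniform distribution. So they all vanish exactly when $\mu$ is uniform, and no choice of weights can change that. $\square$

We show that the same argument works for every BN. The splitting of relative entropy that it uses is familiar from the literature on learning. It goes back to Chow and Liu (1968) and Dasgupta (1997), and we derive it from scratch. Our contribution is to observe that the PDG score reweights exactly these terms, and that this gives the whole theorem.

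## 2 Syntax

The definitions in this section and the next are those of Richardson and Halpern (2021). All variables take finitely many values.

**Definition 2.1.** A *PDG* $\mathcal M$ is a finite directed multigraph whose nodes are variables, in which each edge $L\colon X\to Y$ carries a cpd $p_L(Y\mid X)$ and a real weight $\beta_L>0$. A *world* $w$ assigns a value $w_X$ to every variable $X$. We write $p_L(w)$ for $p_L(w_Y\mid w_X)$. $\square$

General PDGs have a second weight $\alpha_L$ on each edge. The theorem concerns the case $\alpha=\mathbf 1$, so we omit it.

A *BN* $\mathcal B$ is a directed acyclic graph (dag) on variables $X_1,\dots,X_n$, with a cpd $p_i$ for each $X_i$ given its parents. Zero entries are allowed. It specifies the distribution $\Pr_{\mathcal B}=\prod_i p_i$. This product sums to one: summing out a variable with no children removes its factor and leaves a smaller BN.

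**Construction 2.2.** The PDG $\mathcal M_{\mathcal B,\beta}$ has the variables $X_i$ and, for each $i$, a variable $U_i$ whose values are the joint settings of the parents of $X_i$. (If there are no parents, $U_i$ has a single value. Variables with the same parents may share this node.) The edges, weighted by $\beta$, are

- a *table edge* $U_i\to X_i$ for each $i$, carrying $p_i$, and
- a *projection* $U_i\to X_j$ for each parent $X_j$ of $X_i$, whose cpd puts probability 1 on the $X_j$-component of $U_i$. $\square$

Call a world *coherent* if each $U_i$ agrees with the values of the parents of $X_i$. Every setting of $X_1,\dots,X_n$ extends to exactly one coherent world, and in this way $\Pr_{\mathcal B}$ is regarded as a distribution on worlds. The cpds of the projections multiply to the indicator of coherence, so for every world $w$,

$$\Pr\nolimits_{\mathcal B}(w)=\prod_L p_L(w). \tag{1}$$

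## 3 Semantics

Let $\mu$ be any distribution on worlds. For an edge $L\colon X\to Y$ and a world $w$ in the support of $\mu$, write $\mu_L(w)=\mu(w_Y\mid w_X)$, which is positive. Expectations $\mathbb E_\mu$ are sums over the support of $\mu$. The relative entropy is $D(\mu\,\|\,\nu)=\mathbb E_\mu\log(\mu/\nu)$, which may be infinite.

**Definition 3.1.** The *incompatibility* of $\mu$ with an edge $L\colon X\to Y$, and the *information deficiency* of $\mu$, are

$$d_L(\mu)=\mathbb E_{x\sim\mu(X)}\,D\big(\mu(Y\mid x)\,\big\|\,p_L(Y\mid x)\big)=\mathbb E_\mu\log\frac{\mu_L}{p_L},$$

$$\mathit{IDef}(\mu)=\sum_{L\colon X\to Y}\mathrm H_\mu(Y\mid X)-\mathrm H(\mu)=\mathbb E_\mu\log\frac{\mu}{\prod_L\mu_L}.$$

For $\gamma>0$, the *score* of $\mu$ is

$$[\![\mathcal M]\!]_\gamma(\mu)=\gamma\,\mathit{IDef}(\mu)+\sum_L\beta_L\,d_L(\mu). \tag{2}$$

$\square$

The right-hand forms of $d_L$ and $\mathit{IDef}$ only spell out the definitions of relative and conditional entropy. Note that $\mathit{IDef}(\mu)$ is always finite.

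Let $[\![\mathcal M]\!]^*_\gamma$ be the set of minimizers of (2). Consider the limits of convergent sequences $\mu_k\in[\![\mathcal M]\!]^*_{\gamma_k}$ with $\gamma_k\to0^+$. When there is exactly one such limit, it is denoted $[\![\mathcal M]\!]^*$.

## 4 Relationship to Bayesian Networks

### 4.1 Scores As Relative Entropies

Here is the theorem, under its original number.

**Theorem 4.1 (Richardson and Halpern 2021).** *For every BN $\mathcal B$, every positive weight vector $\beta$, and every $\gamma>0$, we have $[\![\mathcal M_{\mathcal B,\beta}]\!]^*_\gamma=\{\Pr_{\mathcal B}\}$. Consequently, $[\![\mathcal M_{\mathcal B,\beta}]\!]^*=\Pr_{\mathcal B}$.*

It is immediate from the following stronger statement.

**Theorem 4.2.** *Let $c$ and $C$ be the least and greatest of the numbers $\gamma$ and $\beta_L$. For every distribution $\mu$ on the worlds of $\mathcal M_{\mathcal B,\beta}$,*

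$$c\,D(\mu\,\|\Pr\nolimits_{\mathcal B})\;\le\;[\![\mathcal M_{\mathcal B,\beta}]\!]_\gamma(\mu)\;\le\;C\,D(\mu\,\|\Pr\nolimits_{\mathcal B}).$$

Full proofs are in the appendix. The idea is to multiply and divide by the conditionals of $\mu$:

$$D(\mu\,\|\Pr\nolimits_{\mathcal B})=\underbrace{\mathbb E_\mu\log\frac{\mu}{\prod_L\mu_L}}_{\mathit{IDef}(\mu)}+\sum_L\underbrace{\mathbb E_\mu\log\frac{\mu_L}{p_L}}_{d_L(\mu)}. \tag{3}$$

When the left side is finite, these conditionals are themselves the tables of a BN on the same dag. The first term is then a relative entropy too, so every term is non-negative. The score (2) differs from (3) only in its coefficients.

This decomposition is stated for trees by Bhattacharyya et al. (2021, Lemma 3.3), and for dags by Wildberger et al. (2023, Lemma 13). The BN built from the conditionals of $\mu$ is the standard best approximation to $\mu$ on a given dag (see Cowell 2001, §2).

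Parts of the calculation also appear in work on PDGs. The cancellation in (3) underlies Richardson and Halpern's results on factor graphs (their Proposition 4.6), and their proof that the score is strictly convex when $\gamma\le\min_L\beta_L$. Richardson, Halpern, and De Sa (2023, Proposition 4) write the information deficiency in the form of a relative entropy on the minimizers of $\sum_L\beta_Ld_L$, which is what the limit $\gamma\to0$ calls for. Neither argument reaches large $\gamma$, where Example 1 shows that convexity fails.

### 4.2 Further Consequences

The lower bound in Theorem 4.2 shows that the minimizer is stable: if $\mu$ has score at most $\varepsilon$, then $D(\mu\,\|\Pr_{\mathcal B})\le\varepsilon/c$, whatever the size of the network.

Neither constant can be improved in general. In Example 1, fixing $X_1$ and leaving $X_2$ fair makes the ratio of score to relative entropy equal to $\beta_1$. Exchanging the coins gives $\beta_2$, and two fair coins that always agree give $\gamma$.

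The upper bound is what spares us from computing any conditional probability of $\Pr_{\mathcal B}$. In fact, two textbook properties of BNs that the original proof takes as inputs now come out as consequences.

**Corollary 4.3.** *Under $\Pr_{\mathcal B}$, the conditional distribution of $X_i$ given its parents is $p_i$ wherever it is defined. So is the conditional distribution of $X_i$ given all its nondescendants.*

## 5 Discussion

The only earlier proof of the full Theorem 4.1 that we know of is the original one (Richardson and Halpern 2021, Appendix A.2). It has three stages, each with its own prerequisites.

- **The score is non-negative.** The original proof orders the variables, applies the entropy chain rule, and expresses $\mathit{IDef}$ as a sum of conditional mutual informations. Here $\mathit{IDef}$ is a single relative entropy.
- **The score vanishes at $\Pr_{\mathcal B}$.** The original proof uses the facts that $\Pr_{\mathcal B}$ has the given cpds as its conditionals and that it satisfies the independencies of the dag. Here this is $D(\Pr_{\mathcal B}\|\Pr_{\mathcal B})=0$.
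- **The score vanishes nowhere else.** The original proof invokes the characterization of $\Pr_{\mathcal B}$ by its cpds and independencies. It then finds an independence that $\mu$ violates and constructs an ordering that exposes the violation. Here this is the equality case of Gibbs' inequality.

Thus one comparison replaces the last two stages, and the theory of conditional independence is no longer needed. Acyclicity is used only to know that a product of tables sums to one.

## References

Bhattacharyya, A.; Gayen, S.; Price, E.; and Vinodchandran, N. V. 2021. Near-Optimal Learning of Tree-Structured Distributions by Chow-Liu. In *Proc. STOC*. arXiv:2011.04144.

Chow, C. K.; and Liu, C. N. 1968. Approximating Discrete Probability Distributions with Dependence Trees. *IEEE Transactions on Information Theory* 14(3): 462–467.

Cowell, R. G. 2001. Conditions Under Which Conditional Independence and Scoring Methods Lead to Identical Selection of Bayesian Network Models. In *Proc. UAI*. arXiv:1301.2262.

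Dasgupta, S. 1997. The Sample Complexity of Learning Fixed-Structure Bayesian Networks. *Machine Learning* 29: 165–180.

Richardson, O.; and Halpern, J. Y. 2021. Probabilistic Dependency Graphs. In *Proc. AAAI*. arXiv:2012.10800.

Richardson, O. E.; Halpern, J. Y.; and De Sa, C. 2023. Inference for Probabilistic Dependency Graphs. In *Proc. UAI*, PMLR 216: 1741–1751. arXiv:2311.05580.

Wildberger, J.; Guo, S.; Bhattacharyya, A.; and Schölkopf, B. 2023. On the Interventional Kullback-Leibler Divergence. arXiv:2302.05380.

## A Proofs

We use one standard fact.

**Fact A.1 (Gibbs' inequality).** *For distributions $\mu,\nu$ on a finite set, $D(\mu\,\|\,\nu)\ge0$, with equality iff $\mu=\nu$.*

Indeed, $\log t\ge 1-1/t$ gives $D(\mu\,\|\,\nu)\ge1-\nu(\operatorname{supp}\mu)\ge0$. Equality forces $\nu=\mu$ on the support of $\mu$, and hence everywhere.

### A.1 The Main Theorem

**Theorem 4.2.** *For every $\mu$, we have $c\,D(\mu\,\|\Pr_{\mathcal B})\le[\![\mathcal M_{\mathcal B,\beta}]\!]_\gamma(\mu)\le C\,D(\mu\,\|\Pr_{\mathcal B})$.*

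*Proof.* Suppose that $\mu(w)>0=\Pr_{\mathcal B}(w)$ for some $w$. By (1), some $p_L(w)$ is zero, so $d_L(\mu)=\infty$ and all three quantities are infinite.

Otherwise, every world in the support of $\mu$ is coherent, and every $p_L$ is positive there. On that support, (1) gives

$$\frac{\mu}{\Pr_{\mathcal B}}=\frac{\mu}{\prod_L\mu_L}\cdot\prod_L\frac{\mu_L}{p_L},$$

and taking $\mathbb E_\mu\log$ yields (3).

Let $\mathcal B'$ be the BN obtained from $\mathcal B$ by replacing $p_i(X_i\mid u)$ with $\mu(X_i\mid U_i=u)$ whenever $\mu(U_i=u)>0$. On the support of $\mu$, coherence gives $\mu_L=1$ for each projection $L$, so $\prod_L\mu_L=\Pr_{\mathcal B'}$ there. Hence $\mathit{IDef}(\mu)=D(\mu\,\|\Pr_{\mathcal B'})$.

By Fact A.1, every term on the right of (3) is therefore non-negative. The score (2) is the sum of the same terms, each multiplied by a number in $[c,C]$. $\square$

**Theorem 4.1.** *For all positive $\beta$ and $\gamma$, we have $[\![\mathcal M_{\mathcal B,\beta}]\!]^*_\gamma=\{\Pr_{\mathcal B}\}$, and $[\![\mathcal M_{\mathcal B,\beta}]\!]^*=\Pr_{\mathcal B}$.*

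*Proof.* Since $0<c\le C<\infty$, Theorem 4.2 and Fact A.1 show that the score is zero at $\Pr_{\mathcal B}$ and positive elsewhere. This holds for every $\gamma>0$, so every sequence of minimizers is constant, with limit $\Pr_{\mathcal B}$. $\square$

### A.2 Properties of BNs

**Corollary 4.3.** *Under $\Pr_{\mathcal B}$, the conditional distribution of $X_i$ given its parents, or given all its nondescendants, is $p_i$ wherever it is defined.*

*Proof.* At $\mu=\Pr_{\mathcal B}$, the non-negative terms of (3) sum to zero. So $d_L(\Pr_{\mathcal B})=0$ for each table edge $L$, which by Fact A.1 is the first claim. For the second, make every nondescendant of $X_i$ a parent of $X_i$, and let $p_i$ ignore the new parents. The graph stays acyclic and the distribution of $X_1,\dots,X_n$ is unchanged. Now apply the first claim to this BN. $\square$
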